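\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\DeclareMathOperator{\Tr}{Tr}

\title{Matdot codes with linear recovery threshold over every finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
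Matdot codes split a matrix product into $m$ parts along the inner dimension and recover it from any $2m-1$ of $N$ worker nodes, provided that the field has at least $N$ elements. We construct explicit codes for the same splitting over every finite field, including $\F_2$, with recovery threshold at most $(8+o(1))m$ as $m\to\infty$. They allow up to $2^{2^{(\log_2 m)^{1/6}}}$ worker nodes, a range that contains every quasi-polynomial in $m$. Each node computes one product over the original field, of the same size as in a matdot code. The outer dimensions must be multiples of an integer of size $O(\log N)$. The threshold is optimal up to a constant factor, whereas any binary code that encodes by taking linear combinations of whole blocks needs more than $(3/4-o(1))N$ responses. The main ingredient is a table of exponents in which each entry of the product is a sum of many coefficients of one polynomial.
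\end{abstract}

\section{Introduction}

\subsection{Statement of the problem}

A master node wants to multiply $A\in\F_q^{r\times s}$ by $B\in\F_q^{s\times t}$ with the help of $N$ worker nodes. It sends two smaller matrices $\tilde A_i,\tilde B_i$ to the $i$th node, which returns $\tilde A_i\tilde B_i$. Some nodes, the stragglers, answer late or not at all. The \textbf{recovery threshold} is the least $R$ such that any $R$ answers determine $AB$. Designing schemes with small $R$ is the problem of distributed matrix multiplication with straggler tolerance (DMM).

We are mainly concerned with the inner product partition
\begin{equation}\label{eq:split}
A=\begin{pmatrix}A_1&\cdots&A_m\end{pmatrix},\qquad
B=\begin{pmatrix}B_1\\ \vdots\\ B_m\end{pmatrix},\qquad
AB=A_1B_1+\cdots+A_mB_m,
\end{equation}
in which $\tilde A_i$ has the size of $A_1$ and $\tilde B_i$ has the size of $B_1$. Matdot codes \cite{matdot} attain $R=2m-1$ for every $2m-1\le N\le q$. Their threshold does not grow with $N$, so each additional node pays for one additional straggler.

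We ask whether this behaviour survives when $q$ is fixed, for instance $q=2$, and $N$ is much larger than $m$. The nodes must work over $\F_q$, and their tasks may not be enlarged to make up for the small field.

\subsection{State of the art and our solution}

Polynomial codes \cite{poly}, matdot codes \cite{matdot} and entangled polynomial codes \cite{entangled} need a different field element for each node. Algebraic geometry codes remove this restriction \cite{ag,llx,soto,zhuzhao}, but they add to the threshold a multiple of the genus, which is $\Omega(N)$ for fixed $q$. Fidalgo-D\'iaz and Mart\'inez-Pe\~nas \cite{source} used multivariate polynomials to obtain binary analogues of polynomial codes. They also showed that, for $q=2$, their multivariate matdot codes give only trivial guarantees. All these schemes encode by taking linear combinations of whole blocks. For the partition \eqref{eq:split} over $\F_2$, every such scheme has $R>(3/4-2^{1-m})N$ (Proposition \ref{prop:plotkin}).

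The other known route is to pass to an extension field of degree about $\log_q N$. Kuang, Li, Li and Xing \cite{rmfe} amortize the cost of the extension with reverse multiplication-friendly embeddings, their nodes computing over the extension. If the task of a node is kept fixed, the usual exponents turn the degree of the extension into a factor $\log_qN$ in the threshold (Remark \ref{rem:entangled}). To our knowledge, no earlier code with these tasks has $R=O(m)$ when $q$ is fixed and $N$ is, say, $m^2$.

We show that a small field costs at most a constant factor. Our codes cut each block into $k$ strips, and $k$ is called the subpacketization (Definition \ref{def:code}). Logarithms without a base are binary.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are $m_0$ and $k_0$ with the following property. Let $q$ be any prime power, let $m\ge m_0$, and let
\[
(8+\varepsilon)m\le N\le 2^{2^{(\log m)^{1/6}}}.
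\]
Then there is an explicit array code over $\F_q$ for the partition \eqref{eq:split}, with $N$ worker nodes, subpacketization $k\le\max\{k_0,\,2\log_qN+1\}$ and recovery threshold
\[
R\le(8+\varepsilon)m.
\]
It applies whenever $m$ divides $s$ and $k$ divides $r$ and $t$. Each node multiplies one $r\times\frac sm$ matrix by one $\frac sm\times t$ matrix over $\F_q$.
\end{theorem}

Every linear code has $R\ge m$. Hence the optimal threshold is $\Theta(m)$ throughout this range, over every finite field. For fixed $q$ and $N\ge m^{1+\delta}$, with $\delta>0$ fixed, the subpacketization is also optimal up to a constant factor (Remark \ref{rem:subpack}). Theorem \ref{thm:general} extends the result to all partitions, with a larger constant.

The proof has two steps. First, we reduce the problem to multiplying a $k\times p$ block matrix by a $p\times k$ block matrix over $\F_{q^k}$, where $p=\lceil m/k\rceil$. Second, we choose exponents that embed this product in a polynomial product of degree $O(kp)$, when $p$ is quasi-polynomially large in $k$. In the usual degree tables \cite{gasp,grid,entangled}, each block of the result is one coefficient, and this forces degree at least $k^2p-1$. In ours, each block is a sum of many coefficients.

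Several ingredients come from earlier work. Letting the nodes emulate a larger field with block matrices is close to the embeddings of Ramamoorthy and Tang \cite{rt}. Distinguishing exponents by which of their components vanish follows Cohn, Kleinberg, Szegedy and Umans \cite{cksu}. Reading residues along nearly orthogonal directions is the idea behind the induced matchings of Fischer et al.\ \cite{flnrrs}, and our directions form a Nisan--Wigderson design \cite{nw}.

Bounds on the exponents of rectangular matrix multiplication, from Lotti and Romani \cite{lr} to the recent \cite{avz}, could be used in the second step, but they would leave a factor $(\log N)^{o(1)}$ in the threshold. Lee \cite{lee} recently removed the logarithmic factors from the rank of products with one short side. Our tables give rank $O(kp)$, over large enough fields, for products with one long side.

The result is asymptotic. The number $m_0$ is very large, and we make no claim for practical sizes. We do not know whether the constant $8$ can be lowered to $2$, or whether the upper limit on $N$ is needed.

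\section{Preliminaries. Array codes}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$.

\begin{definition}\label{def:code}
A \textbf{linear code} for the partition \eqref{eq:split} consists of $\F_q$-linear maps
\[
A\mapsto\tilde A_i\in\F_q^{r\times\frac sm},\qquad B\mapsto\tilde B_i\in\F_q^{\frac sm\times t},\qquad i\in[N],
\]
such that the $N$ products $\tilde A_i\tilde B_i$ determine $AB$.

Cut each $A_j$ and each $\tilde A_i$ into $k$ equal horizontal strips, and each $B_j$ and each $\tilde B_i$ into $k$ equal vertical strips. The code is an \textbf{array code of subpacketization $k$} if every strip of $\tilde A_i$ is a fixed $\F_q$-linear combination of the $km$ strips of the blocks $A_j$, and likewise for $\tilde B_i$. When $k=1$ we call the code \textbf{scalar}.
\end{definition}

The next proposition gives the cut-set bound (compare \cite{entangled}) and an averaging bound of Plotkin type.

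\begin{proposition}\label{prop:plotkin}
Every linear code for \eqref{eq:split} has $R\ge m$. Every array code of subpacketization $k$ has
\[
R>\left(2q^{-k}-q^{-2k}-2q^{-m}\right)N.
\]
\end{proposition}

\begin{proof}
If $AB\ne0$, then fewer than $R$ nodes return zero, since otherwise the input could not be told apart from the zero input. Any $m-1$ of the maps $A\mapsto\tilde A_i$ vanish on a common $A\neq0$, and $AB\ne0$ for some $B$. Thus $R\ge m$.

For the second bound, set all entries to zero except the top left entry of each strip. The remaining entries form matrices $X\in\F_q^{k\times m}$ and $Y\in\F_q^{m\times k}$, which we choose uniformly and independently. The top left entry of $AB$ is $\phi=\sum_jX_{1j}Y_{j1}$, a bilinear form of rank $m$.

Let $U,V$ be subspaces whose codimensions add up to $c$. The restriction of $\phi$ to $U\times V$ has rank $\rho\ge m-c$, so
\[
\frac{\Pr[X\in U,\ Y\in V,\ \phi\ne0]}{1-1/q}=q^{-c}(1-q^{-\rho})\in\left[q^{-c}-q^{-m},\ q^{-c}\right].
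\]
For each $i$ there are subspaces $U_i,V_i$ of codimension exactly $k$ such that node $i$ returns zero whenever $X\in U_i$ or $Y\in V_i$. By inclusion and exclusion, and since $\Pr[\phi\neq0]\le1-1/q$, node $i$ returns zero with probability at least $2q^{-k}-q^{-2k}-2q^{-m}$ conditionally on $\phi\ne0$. Averaging over the nodes gives an input with $AB\ne0$ on which at least this fraction of them return zero.
\end{proof}

\begin{remark}\label{rem:subpack}
If $N\le q^m$, the proposition gives $k>\log_q\frac{N}{R+2}$. So, for fixed $q$, a threshold $O(m)$ with $m^{1+\delta}\le N\le q^m$ requires $k=\Omega(\log_qN)$.
\end{remark}

\section{Array matdot codes}\label{sec:matdot}

We first translate the design of a code into a problem about sums of integers.

\begin{problem}\label{prob:table}
Given $k$ and $p$, find integers $a_{u,c},b_{c,v}\ge0$ and sets $W_{u,v}\subseteq\Z$, for $u,v\in[k]$ and $c\in[p]$, such that for all indices
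\begin{equation}\label{eq:table}
a_{u',c}+b_{c',v'}\in W_{u,v}\iff u'=u,\quad c'=c,\quad v'=v.
\end{equation}
We call a solution a \textbf{$(k,p)$-table}. Its \textbf{length} is $\max a_{u,c}+\max b_{c,v}+1$, and it should be as small as possible.
\end{problem}

\begin{proposition}\label{prop:reduction}
Suppose that there is a $(k,p)$-table of length $\Lambda$, with $kp\ge m$ and $\Lambda\le N\le q^k$. Then there is an array code over $\F_q$ for \eqref{eq:split} with $N$ nodes, subpacketization $k$ and recovery threshold at most $\Lambda$.
\end{proposition}

\begin{proof}
Let $K=\F_{q^k}$. Let $\xi_1,\dots,\xi_k$ and $\xi_1^*,\dots,\xi_k^*$ be bases of $K$ over $\F_q$ that are dual for the trace. Append zero blocks to $A$ and $B$ until each has $kp$ blocks. For $c\in[p]$ put
\[
\hat A_c=\sum_{j=1}^k\xi_jA_{(c-1)k+j},\qquad \hat B_c=\sum_{j=1}^k\xi_j^*B_{(c-1)k+j}.
\]
Applying the trace entry by entry, we get
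\begin{equation}\label{eq:trace}
AB=\Tr\Big(\sum_{c=1}^p\hat A_c\hat B_c\Big).
\end{equation}
Let $\hat A_{u,c}$ be the $u$th horizontal strip of $\hat A_c$, and let $\hat B_{c,v}$ be the $v$th vertical strip of $\hat B_c$. Define polynomials with matrix coefficients over $K$ by
\[
f(T)=\sum_{u,c}\hat A_{u,c}T^{a_{u,c}},\qquad g(T)=\sum_{c,v}\hat B_{c,v}T^{b_{c,v}},\qquad h=fg=\sum_wh_wT^w.
\]
Then $\deg h<\Lambda$, and \eqref{eq:table} gives
\begin{equation}\label{eq:decode}
\sum_{w\in W_{u,v}}h_w=\sum_{c=1}^p\hat A_{u,c}\hat B_{c,v}.
\end{equation}
The right side is the $(u,v)$ block of $\sum_c\hat A_c\hat B_c$.

We obtain the following \textbf{algorithm}. Fix distinct $P_1,\dots,P_N\in K$. For node $i$, the master writes $f(P_i)=\sum_j\xi_jF_j$ and $g(P_i)=\sum_j\xi_jG_j$ with $F_j,G_j$ over $\F_q$, and sends
\[
\tilde A_i=\begin{pmatrix}F_1\\ \vdots\\ F_k\end{pmatrix}\in\F_q^{r\times\frac sm},\qquad
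\tilde B_i=\begin{pmatrix}G_1&\cdots&G_k\end{pmatrix}\in\F_q^{\frac sm\times t}.
\]
Each $F_j$ is a fixed $\F_q$-linear combination of the strips of $A$, and likewise for $G_j$, so this is an array code. The answer $\tilde A_i\tilde B_i$ consists of the blocks $F_jG_{j'}$, and therefore gives
\[
h(P_i)=\sum_{j,j'}\xi_j\xi_{j'}F_jG_{j'}.
\]
From any $\Lambda$ answers the master interpolates $h$. It then recovers $AB$ by \eqref{eq:decode} and \eqref{eq:trace}.
\end{proof}

\subsection{A bound for tables with one coefficient per block}

\begin{remark}\label{rem:entangled}
Entangled polynomial codes \cite{entangled} use the table $a_{u,c}=c-1+p(u-1)$, $b_{c,v}=p-c+kp(v-1)$, in which every $W_{u,v}$ is a singleton. Its length is $k^2p+p-1$. With $k=\lceil\log_qN\rceil$ and $p=\lceil m/k\rceil$, this gives a threshold of about $m\log_qN$.
\end{remark}

No choice of singletons does substantially better.

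\begin{proposition}\label{prop:single}
If every $W_{u,v}$ is a singleton, the length is at least $k^2p$.
\end{proposition}

\begin{proof}
We have $a_{u,c}+b_{c,v}=a_{u,1}+b_{1,v}$, so $\delta_c=b_{c,v}-b_{1,v}$ does not depend on $v$. Suppose that $a_{u,c}+b_{1,v}=a_{u',c'}+b_{1,v'}$. Adding $\delta_{c'}$ gives $a_{u,c}+b_{c',v}=a_{u',c'}+b_{c',v'}\in W_{u',v'}$, whence $(u,c,v)=(u',c',v')$. So the $k^2p$ nonnegative integers $a_{u,c}+b_{1,v}$ are distinct.
\end{proof}

The rest of the section shows that larger sets $W_{u,v}$ save a factor of order $k$.

\begin{theorem}\label{thm:table}
Let $d$ be sufficiently large and let $k=2^d-1$. For every $p\ge1$ there is an explicit $(k,p)$-table of length at most
\[
\Big(8+O\big((\log d)^{-1/2}\big)\Big)kp+2^{O(d^5\log d)},
\]
where the implied constants are absolute.
\end{theorem}

\subsection{Cells and readings}

The exponents will first be chosen in a box of high dimension. To each point we attach many pairs of readings, and each reading is rarely ``on''. The first pair with a reading on will decide whether the point is used for $A$ or for $B$. A parity condition will exclude the unwanted sums.

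\begin{notation}\label{not:param}
Let $\ell$ be the least prime with $\ell\ge d^2$, so that $\ell\le2d^2$. Put
\[
e=\Big\lceil\frac d{\log d}\Big\rceil,\quad \lambda=\big\lceil\sqrt{\log d}\,\big\rceil,\quad n=\lambda2^d,\quad \nu=2d\ell^2,\quad L=2\ell\nu,\quad Q=L^\nu.
\]
Then $de/\ell=O(1/\log d)$ and $Q=2^{O(d^5\log d)}$. We identify $[k]$ with $\{0,1\}^d\setminus\{0\}$. Points of $\Z^\nu$ are written in bold. Their coordinates are $z_{i,\pi}$, with $i\in[2d]$ and $\pi\in\F_\ell^2$. The \textbf{box} is $\{0,\dots,L-1\}^\nu$.
\end{notation}

There are $\ell^e\ge2^{2d}\ge n$ polynomials over $\F_\ell$ of degree less than $e$. Let $S_1,\dots,S_n\subseteq\F_\ell^2$ be the graphs of the first $n$ of them. Then
\begin{equation}\label{eq:design}
|S_j|=\ell,\qquad |S_j\cap S_{j'}|<e<\ell\quad\text{for }j\ne j'.
\end{equation}

\begin{definition}
For $\bz\in\Z^\nu$ and $j\in[n]$, \textbf{cell} $j$ of $\bz$ consists of the two \textbf{readings}
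\[
\sigma_j(\bz)=\Big(\sum_{\pi\in S_j}z_{i,\pi}\Big)_{i\in[d]},\qquad
\tau_j(\bz)=\Big(\sum_{\pi\in S_j}z_{d+i,\pi}\Big)_{i\in[d]},
\]
both taken in $(\Z/2\ell\Z)^d$.

The \textbf{label} $[\sigma]\in\{0,1\}^d$ of a reading $\sigma$ has a $0$ in the positions where $\sigma$ lies in $\{0,\dots,\ell-1\}$ and a $1$ elsewhere. The \textbf{state} of a reading is \textbf{on} if its label is $0$, and \textbf{off} otherwise. A cell is \textbf{active} if at least one of its readings is on, and \textbf{double} if both are.
\end{definition}

We also need to know when small changes leave a reading unaffected.

\begin{definition}
Two readings are \textbf{within $\delta$} of each other if they differ by an integer vector with entries in $[-\delta,\delta]$. A reading is \textbf{$\delta$-firm} if all readings within $\delta$ of it have its state, and \textbf{$\delta$-deep} if they all have its label.
\end{definition}

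A $\delta$-deep reading is $\delta$-firm, and the converse holds for readings that are on. If a reading is $\delta$-firm with $\delta\ge e$, then any reading within $e$ of it has the same state and is $(\delta-e)$-firm. For $u\in\{0,1\}^d$, adding $\ell u$ to a reading adds $u$ to its label modulo $2$, and preserves being $\delta$-deep.

For $j\in[n]$ and $u,v\in[k]$, let $\ba_{j,u}\in\{0,1\}^\nu$ be the indicator vector of $\{i:u_i=1\}\times S_j$. Let $\bb_{j,v}$ be the indicator vector of $\{d+i:v_i=1\}\times S_j$. The following lemma is immediate from \eqref{eq:design}.

\begin{lemma}\label{lem:move}
Adding or subtracting $\ba_{j,u}$ adds $\ell u$ to $\sigma_j$, moves every other $\sigma_{j'}$ to a reading within $e$ of it, and fixes every $\tau_{j'}$. Adding or subtracting $\bb_{j,v}$ adds $\ell v$ to $\tau_j$, moves every other $\tau_{j'}$ to a reading within $e$ of it, and fixes every $\sigma_{j'}$.
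\end{lemma}

\subsection{The table}

\begin{construction}[First active cell]\label{con:base}
Call $\bz\in\{1,\dots,L-2\}^\nu$ a \textbf{base point} if
\begin{enumerate}
\item all its readings are $2e$-firm,
\item it has an active cell, and its first active cell, denoted $j(\bz)$, is double, and
\item none of its other cells is double.
\end{enumerate}
Divide the base points into two classes according to the parity of the number of readings that are on. Let $\mathcal B$ be a class of maximum size. For a base point $\bz$ and $u,v\in[k]$, define
\[
\bx_{\bz,u}=\bz-\ba_{j(\bz),u},\qquad \by_{\bz,v}=\bz+\bb_{j(\bz),v}.
\]
\end{construction}

The next proposition is the form that \eqref{eq:table} takes in $\Z^\nu$.

\begin{proposition}\label{prop:separate}
Let $\bz,\bz'\in\mathcal B$ and $u,u',v,v'\in[k]$. The equality
\begin{equation}\label{eq:hit}
\by_{\bz',v'}=\bx_{\bz,u'}+\ba_{j,u}+\bb_{j,v}
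\end{equation}
holds for some $j\in[n]$ if and only if $\bz'=\bz$, $u'=u$ and $v'=v$.
\end{proposition}

\begin{proof}
If the three equalities hold, take $j=j(\bz)$. For the converse, write $\bx=\bx_{\bz,u'}$ and $\by=\by_{\bz',v'}$.

The reading $\sigma_{j(\bz)}(\bz)$ is on and $2e$-firm, hence $2e$-deep. By Lemma \ref{lem:move}, $\sigma_{j(\bz)}(\bx)$ has label $u'\ne0$ and is $2e$-deep. Every other reading of $\bx$ has the state it has at $\bz$, and is $e$-firm. Thus all readings of $\bx$ are $e$-firm, and $\bx$ has no double cell. Its first active cell is $j(\bz)$, where $\tau$ is on and $\sigma$ is off.

In the same way, $\by$ has no double cell. Its first active cell is $j(\bz')$, where $\sigma$ is on and $\tau$ has label $v'\neq0$. Each of $\bx,\by$ has one reading fewer on than its base point. Since $\bz,\bz'\in\mathcal B$, the numbers of readings that are on at $\bx$ and at $\by$ have the same parity.

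Now assume \eqref{eq:hit}. By Lemma \ref{lem:move} and the firmness of $\bx$, the readings outside cell $j$ have the same states at $\bx$ and $\by$. Cell $j$ has at most one reading on at each of the two points. By parity, it is active at both or at neither. So $\bx$ and $\by$ have the same active cells, and in particular $j(\bz)=j(\bz')$.

The states in this common first active cell differ between $\bx$ and $\by$, so it must be cell $j$. Comparing labels modulo $2$, we find
\[
0=[\sigma_j(\by)]=[\sigma_j(\bx)]+u=u'+u,\qquad v'=[\tau_j(\by)]=[\tau_j(\bx)]+v=v.
\]
Hence $u'=u$ and $v'=v$. Finally, $\bz'=\by-\bb_{j,v}=\bx+\ba_{j,u}=\bz$.
\end{proof}

To count base points, we show that almost every point of the box has the form $\bx_{\bz,u}$ or $\by_{\bz,v}$.

\begin{proposition}\label{prop:count}
We have $|\mathcal B|\ge\big(1-O((\log d)^{-1/2})\big)\dfrac{Q}{4k}$.
\end{proposition}

\begin{proof}
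Let $\mathcal Z$ be the set of points of the box such that
\begin{enumerate}
\item[(a)] every coordinate lies in $\{2,\dots,L-3\}$,
\item[(b)] some cell is active,
\item[(c)] no cell is double,
\item[(d)] every reading is $3e$-firm, and
\item[(e)] whenever a reading is on, the other reading of its cell is $3e$-deep.
\end{enumerate}

Choose a point of the box uniformly at random. Since $2\ell$ divides $L$, its coordinates are independent and uniform modulo $2\ell$. Each reading is then uniform, and is on with probability $2^{-d}$. The $2n$ readings are pairwise independent. Indeed, $\sigma_j$ and $\tau_{j'}$ depend on disjoint sets of coordinates. For $j\ne j'$, pick $\pi\in S_j\setminus S_{j'}$. The coordinates $z_{i,\pi}$ make $\sigma_j$ and $\tau_j$ uniform, and they do not affect $\sigma_{j'}$ or $\tau_{j'}$.

Condition (a) fails with probability at most $4\nu/L=2/\ell$. The number of $j$ with $\sigma_j$ on has mean $\lambda$ and variance at most $\lambda$. By Chebyshev's inequality, (b) fails with probability at most $1/\lambda$. Condition (c) fails with probability at most $n4^{-d}=\lambda2^{-d}$.

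The readings that are on form a cube of side $\ell$. A reading that is not $3e$-firm lies in the concentric cube of side $\ell+6e$, but not in the one of side $\ell-6e$. As $de/\ell=O(1/\log d)$, condition (d) fails with probability at most
\[
2n\,\frac{(\ell+6e)^d-(\ell-6e)^d}{(2\ell)^d}=O\Big(\frac{\lambda de}{\ell}\Big)=O\Big(\frac{\lambda}{\log d}\Big).
\]
A reading fails to be $3e$-deep with probability at most $6de/\ell$. By independence, (e) fails with probability at most $2n\cdot2^{-d}\cdot6de/\ell=O(\lambda/\log d)$. Altogether,
\[
|\mathcal Z|\ge\big(1-O((\log d)^{-1/2})\big)Q.
\]

Let $\mathbf w\in\mathcal Z$, and let $j$ be its first active cell. Exactly one reading of that cell is on. Suppose first that it is $\tau_j$. Put $u=[\sigma_j(\mathbf w)]\ne0$ and $\bz=\mathbf w+\ba_{j,u}$. By (e) and Lemma \ref{lem:move}, $\sigma_j(\bz)$ is on and $3e$-deep. By (d), all other readings keep their states and are $2e$-firm. By (a), the coordinates of $\bz$ lie in $\{1,\dots,L-2\}$. So $\bz$ is a base point with $j(\bz)=j$, and $\mathbf w=\bx_{\bz,u}$.

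If instead $\sigma_j$ is on, put $v=[\tau_j(\mathbf w)]$. The same argument shows that $\bz=\mathbf w-\bb_{j,v}$ is a base point with $\mathbf w=\by_{\bz,v}$.

Each base point accounts for at most $2k$ points of $\mathcal Z$. Thus there are at least $|\mathcal Z|/(2k)$ base points, and at least half of them lie in $\mathcal B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:table}]
Order the $\nu$ coordinates and let $\iota(\bz)=\sum_{i=1}^\nu z_iL^{i-1}$. This map is additive, and it is a bijection from the box to $\{0,\dots,Q-1\}$. Base points have coordinates in $\{1,\dots,L-2\}$, and the vectors $\ba_{j,u},\bb_{j,v}$ have entries $0,1$ and disjoint supports. Hence both sides of \eqref{eq:hit} lie in the box for every choice of the indices.

Let $C=\lceil p/|\mathcal B|\rceil$. Assign distinct pairs $(\bz_c,\kappa_c)\in\mathcal B\times\{0,\dots,C-1\}$ to the elements $c\in[p]$, and define
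\begin{align*}
a_{u,c}&=CQ-1-\kappa_cQ-\iota(\bx_{\bz_c,u}),\\
b_{c,v}&=\kappa_cQ+\iota(\by_{\bz_c,v}),\\
W_{u,v}&=\{CQ-1+\iota(\ba_{j,u}+\bb_{j,v}):j\in[n]\}.
\end{align*}
All the exponents lie in $\{0,\dots,CQ-1\}$. We have $a_{u',c}+b_{c',v'}\in W_{u,v}$ if and only if, for some $j$,
\[
\kappa_{c'}Q+\iota(\by_{\bz_{c'},v'})=\kappa_cQ+\iota(\bx_{\bz_c,u'}+\ba_{j,u}+\bb_{j,v}).
\]
By uniqueness of division by $Q$, this says that $\kappa_{c'}=\kappa_c$ and that \eqref{eq:hit} holds for $\bz_c,\bz_{c'}$. By Proposition \ref{prop:separate}, it is equivalent to $c'=c$, $u'=u$ and $v'=v$.

We have therefore obtained a $(k,p)$-table. Its length is less than $2CQ\le2pQ/|\mathcal B|+2Q$, and Proposition \ref{prop:count} gives the stated bound.
\end{proof}

\subsection{The recovery threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $d_0$ such that Theorem \ref{thm:table} applies for all $d\ge d_0$, with the coefficient of $kp$ at most $8+\varepsilon/2$. Put $k_0=2^{d_0}-1$. Let $d$ be the least integer with $d\ge d_0$ and $2^d-1\ge\log_qN$. Put $k=2^d-1$ and $p=\lceil m/k\rceil$. Then $q^k\ge N$ and $k\le\max\{k_0,2\log_qN+1\}$.

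The upper bound on $N$ gives $d\le\max\{d_0,(\log m)^{1/6}+2\}$. Hence $d^5\log d=o(\log m)$ as $m\to\infty$, uniformly in $q$ and $N$. Since $kp\le m+k$, the table has length at most
\[
(8+\varepsilon/2)(m+k)+2^{O(d^5\log d)}=(8+\varepsilon/2)m+m^{o(1)}.
\]
This is at most $(8+\varepsilon)m\le N$ once $m$ is large enough in terms of $\varepsilon$. Proposition \ref{prop:reduction} now gives the code.
\end{proof}

\section{Other partitions}\label{sec:general}

In the partition $(m_1,m_2,m_3)$, each node multiplies an $\frac r{m_1}\times\frac s{m_2}$ matrix by an $\frac s{m_2}\times\frac t{m_3}$ matrix over $\F_q$. Linear codes are defined as before. Over large fields, entangled polynomial codes have threshold $m_1m_2m_3+m_2-1$ \cite{entangled}. We match this up to a constant factor.

\begin{theorem}\label{thm:general}
Let $\varepsilon>0$ and let $q$ be any prime power. Put $M=m_1m_2m_3$ and $\mu=\max_im_i$. Suppose that $\mu$ is large enough in terms of $\varepsilon$, and that
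\[
(16+\varepsilon)M\le N\le2^{2^{(\log\mu)^{1/6}}}.
\]
Then there is a linear code over $\F_q$ for the partition $(m_1,m_2,m_3)$ with $N$ nodes and recovery threshold at most $(16+\varepsilon)M$. It applies when $r,s,t$ are multiples of $km_1,km_2,km_3$ respectively, for some $k=O_\varepsilon(\log N)$.
\end{theorem}

\begin{proof}
Take $k$, $p$ and the table from the proof of Theorem \ref{thm:main}, with $\mu$ in place of $m$ and $\varepsilon/2$ in place of $\varepsilon$. Let $K=\F_{q^k}$. The length of the table satisfies $\Lambda\le(8+\varepsilon/2)\mu\le N\le|K|$.

Write $\langle a,b,c\rangle$ for the product of an $a\times b$ matrix by a $b\times c$ matrix. By \eqref{eq:decode}, evaluation at $\Lambda$ points followed by interpolation is a bilinear algorithm for $\langle k,p,k\rangle$ over $K$ with $\Lambda$ multiplications. The rank of $\langle a,b,c\rangle$ is invariant under permutations of $a,b,c$ \cite[Ch.~14]{bcs}. Splitting into blocks, we see that the product obtained from $\langle km_1,km_2,km_3\rangle$ by replacing one entry $k\mu$ with $p$ has rank
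\[
\rho\le\Lambda M/\mu\le(8+\varepsilon/2)M.
\]

As in \cite{entangled}, an algorithm of rank $\rho$ gives a code over $K$ with threshold $2\rho-1$. One interpolates the $\rho$ left factors and the $\rho$ right factors by two polynomials of degree less than $\rho$, at the same $\rho$ points. Each node multiplies their values at its own point, and the master interpolates the product. It remains to express $AB$, and the task of a node, in terms of these block products.

Suppose that $\mu=m_2$. Form $\hat A_c$ and $\hat B_c$ as in Proposition \ref{prop:reduction}, with $m=m_2$. Then $\sum_c\hat A_c\hat B_c$ is a block product of format $\langle km_1,p,km_3\rangle$, with blocks of sizes $\frac r{km_1}\times\frac s{m_2}$ and $\frac s{m_2}\times\frac t{km_3}$. Stacking coordinates as in that proposition turns one product of such blocks into one task over $\F_q$ of the required size.

Suppose that $\mu=m_1$. Cut $A$ into $m_1$ horizontal blocks $A_j$, append zero blocks, and put $\hat A_c=\sum_{j=1}^k\xi_jA_{(c-1)k+j}$ for $c\in[p]$. The coordinates of the matrices $\hat A_cB$ give $AB$. These matrices form a block product of format $\langle p,km_2,km_3\rangle$, with blocks $U$ of size $\frac r{m_1}\times\frac s{km_2}$ and $V$ of size $\frac s{km_2}\times\frac t{km_3}$ over $K$. To compute $UV$, write
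\[
U=\sum_j\xi_jU_j,\qquad \xi_jV=\sum_{j'}\xi_{j'}V_{j,j'},
\]
with $U_j,V_{j,j'}$ over $\F_q$. The node multiplies $(U_1\ \cdots\ U_k)$ by the block matrix $(V_{j,j'})$. This task has the required size, and its $k$ output blocks are the coordinates of $UV$.

The case $\mu=m_3$ follows by transposition.
\end{proof}

\section*{Appendices}
\appendix

\section{Complexity}

Consider the code of Theorem \ref{thm:main}, with $R=\Lambda$. A node receives $(rs+st)/m$ elements of $\F_q$, performs $O(rst/m)$ operations with the naive algorithm, and returns $rt$ elements. These are the costs of a matdot code. If the node forms $h(P_i)$ itself, it needs to return only $rt/k$ elements of $\F_q$.

Each strip of $\tilde A_i$ is a combination of $km$ strips of $A$, and similarly for $B$. Encoding therefore takes $O(k(rs+st))$ operations in $\F_q$ per node. Forming one value $h(P_i)$ takes $O(krt)$ operations. Each entry of $AB$ is an $\F_q$-linear form in the $kR$ coordinates of one entry of the values $h(P_i)$, so decoding takes $O(kRrt)$ operations.

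The counts for the master are thus $k=O(\log N)$ times those for a matdot code, whose field elements have at least $\log N$ bits. For fixed $m$, $N$ and $q$, they are negligible next to the work of one node when $r$, $s$ and $t$ are large. The coefficients used in encoding and decoding do not depend on the matrices. The table is found in time polynomial in $m$, since the box has $Q=m^{o(1)}$ points.

\section{Table}

Table \ref{tab:compare} compares thresholds for the partition \eqref{eq:split}, with the same task for each node in every row.

\begin{table}[h]
\centering
\caption{Recovery thresholds over $\F_2$ for $N=\lfloor m^C\rfloor$, with $C>1$ fixed and $m\to\infty$.}
\label{tab:compare}
\begin{tabular}{|l|c|}
\hline
Codes & Recovery threshold\\
\hline
Any scalar code (Proposition \ref{prop:plotkin}) & $>(3/4-o(1))N$\\
Entangled exponents over an extension (Remark \ref{rem:entangled}) & $(1+o(1))\,m\log N$\\
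Theorem \ref{thm:main} & $\le(8+o(1))\,m$\\
Any linear code (Proposition \ref{prop:plotkin}) & $\ge m$\\
\hline
\end{tabular}
\end{table}

\end{document}
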